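# The Exact Cost of Arbitrary Within-Subject Dependence for Changepoint Inference in Time-Varying Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Longitudinal analyses usually treat subjects as independent and leave the dependence within a subject unspecified. This article determines what can be learned about a shared changepoint under that assumption alone. Suppose that $n$ subjects are followed over $T$ time cells, and that the law of a visit changes from $P$ to $Q$. For fixed $n$ and overlapping laws, the smallest valid $(1-\alpha)$ confidence set has
$$T^{\min\{1,\;(1-\mathrm{TV}(P,Q))^n/\alpha\}+o(1)}$$
cells in the worst case. The exponent is attained by an explicit procedure with finite-sample coverage, which applies a Hilbert transform to one subject at a time on a repeatedly rescaled time axis. Point estimation has an all-or-nothing transition at $n=\log\log T/\log\{1/(1-\mathrm{TV})\}$, where the minimax error falls from $T^{1-o(1)}$ cells to one cell. For time-varying coefficient models with $p$ covariates, $K$ bounded outcomes, smooth drift, and jumps of size $\kappa$ spaced $\Delta$ cells apart, order $\kappa^{-2}\log(pKT/\Delta)+\kappa^{-1}\log\log T$ subjects are necessary and sufficient to recover every changepoint.

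## 1 Introduction

Repeated measurements on one person are dependent, often in ways that are hard to model. Since Liang and Zeger (1986), much of longitudinal analysis has therefore relied only on independence between subjects. Time-varying coefficient models (Hoover et al., 1998) extend this approach to effects that evolve during follow-up.

Chen and Ran (2026) study such models with many covariates, several outcomes and abrupt shifts. Their error assumption permits arbitrary correlation within a subject. Their recovery guarantees are expressed in the total number of visits, and presuppose a pilot estimator that converges at the corresponding rate. They leave open the treatment of subject-specific random effects and the quantification of uncertainty about changepoints under irregular sampling.

Existing localization theory restricts the temporal dependence. For independent observations, the optimal error does not grow with the length of the series (Dümbgen, 1991; Wang et al., 2020; Verzelen et al., 2023). The closest result to our setting is due to Ben Hariz et al. (2007). They also fix the two marginal laws and allow nonstationarity, and they obtain bounded error when correlations decay polynomially. Panel and functional versions use structured error processes (Bai, 2010; Li et al., 2022). Gurdogan and Menz (2026) give a model-free condition for the consistency of one particular estimator. Hore and Ramdas (2026) build distribution-free confidence sets from exchangeability, and name general temporal dependence as an open direction.

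We remove all restrictions on the dependence within a subject and obtain four results.

1. We construct a confidence set with finite-sample coverage under irregular visits and arbitrary within-subject dependence, including random effects (Theorem 1). With enough subjects, its size is free of $T$ even for jumps smaller than $n^{-1/2}$ (Theorem 2).
2. Our main result gives the exact exponent of the minimax size (Theorem 3). Each subject multiplies the exponent by $1-\mathrm{TV}$.
3. We find the sharp number of subjects at which point estimation becomes possible (Theorem 4).
4. We determine, up to constants, the number of subjects needed for structural recovery in the high-dimensional model (Theorem 5).

Several classical ideas enter the proofs. Lukács (1920) showed that conjugate Fourier series detect jumps, and the exponential integrability of conjugate functions is treated by Zygmund (1959, Chapter VII). Our update is a form of exponential weighting (Cesa-Bianchi and Lugosi, 2006). Measuring position by current probability mass recalls the feedback scheme of Horstein (1963). The main lower bound starts from the maximal coupling of $P$ and $Q$. To our knowledge, the contraction inequality in Lemma 1, the construction in Lemma 3 and the resulting limits are new.

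Section 2 describes the model and the update, and Section 3 gives the algorithms. Section 4 states the theory, which Section 5 illustrates. Section 6 treats the high-dimensional model, and Section 7 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 The Time-Varying Coefficient Model

Subject $i=1,\dots,n$ has baseline covariates $x_i\in\mathbb R^{p+1}$, with $x_{i0}=1$, and $K$ outcomes
$$y_i(t)=\beta(t)^\top x_i+\epsilon_i(t),\qquad \beta(t)\in\mathbb R^{(p+1)\times K}.\tag{1}$$
Visit times are fixed and may differ between subjects. Divide follow-up into consecutive right-closed intervals, called *cells* and numbered $0,\dots,T+1$, so that every subject has a visit in every cell. We take $T\ge3$. Keep one visit per cell and call its outcome $Y_{ic}$.

Until Section 6 there is one changepoint, lying in an unknown cell $\tau\in\{1,\dots,T\}$. A visit of subject $i$ has law $P_i$ up to the change and law $Q_i$ after it. These laws may live on any measurable space, and we use the same symbols for their densities.

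### 2.2 Overlap, Scores and the Minimax Size

Define the overlaps
$$\nu_i=\int P_i\wedge Q_i=1-\mathrm{TV}(P_i,Q_i),\qquad \rho_n=\prod_{i=1}^n\nu_i .$$
For example, suppose that $\beta$ is constant apart from a jump $\delta$, and that $\epsilon_i(t)\sim N(0,\Omega)$ at each time, given the covariates. Then
$$\nu_i=2\Phi\big(-\tfrac12\|\Omega^{-1/2}\delta^\top x_i\|_2\big).$$

A *score* is a statistic $s_{ic}=g_i(Y_{ic})\in[0,1]$, and its *advantage* is $\int g_i\,dQ_i-\int g_i\,dP_i$. The likelihood-ratio score $g_i=1\{Q_i>P_i\}$ has advantage $1-\nu_i$.

Let $\mathcal P$ be the class of all laws allowed by Assumption 1 below. The minimax size is
$$L^*=\inf_{\mathcal C}\ \sup_{\mathcal P}\ \mathbb E|\mathcal C| ,$$
where $\mathcal C$ ranges over possibly randomized sets of cells with $\inf_{\mathcal P}\mathbb P(\tau\in\mathcal C)\ge1-\alpha$.

### 2.3 Conjugate Reweighting

Let $w$ be a positive probability vector on $\{1,\dots,T\}$. We give each cell a length proportional to its weight:
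$$u_0=-\pi/2,\qquad u_c=u_{c-1}+\pi w(c),\qquad I_c=(u_{c-1},u_c).$$
Given the scores $s_0,\dots,s_{T+1}$ of one subject, form the logarithmic potential of their first differences,
$$F(u)=\sum_{c=0}^{T}(s_{c+1}-s_c)\,\Psi(u_c,u),\qquad 
\Psi(v,u)=\log\frac{\cos(u/2)}{|\sin\{(v-u)/2\}|}.$$
Let $h(c)$ be the average of $F$ over $I_c$. For a step size $\gamma\in(0,1)$, the update is
$$w'(c)=\frac{w(c)\,e^{\gamma h(c)}}{Z},\qquad Z=\sum_{c=1}^T w(c)\,e^{\gamma h(c)}.\tag{2}$$
The mean of $h(\tau)$ grows like $\log\{1/w(\tau)\}$, so the true cell gains most when its weight is small. The normalizer $Z$ is controlled by an inequality that holds for every score sequence, so the dependence between visits plays no role.

## 3 Algorithms

Put $\lambda(\gamma)=\log\{2\sec(\pi\gamma/2)-1\}$. The bounds $\cos(\pi\gamma/2)\ge1-\gamma$ and $1-\cos z\le z^2/2$ give
$$\lambda(\gamma)\le\log\frac2{1-\gamma},\qquad\text{and}\qquad \lambda(\gamma)\le4\gamma^2\ \text{ for }\gamma\le\tfrac12.\tag{3}$$

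**Algorithm 1 (Confidence Set).** The inputs are the scores, lower bounds $\theta_i\ge0$ on their advantages, and deterministic step sizes $\gamma_i$.

1. Let $w_0$ be uniform and set $R_0=\log T$.
2. For $i=1,\dots,n$, obtain $w_i$ from $w_{i-1}$ by (2), using subject $i$ and step size $\gamma_i$. Set $R_i=(1-\gamma_i\theta_i)R_{i-1}+\lambda(\gamma_i)$.
3. Return $\widehat{\mathcal C}=\{c:\log\{1/w_n(c)\}\le(R_n+2)/\alpha\}$.

**Algorithm 2 (Refinement).** The inputs are a list $A$ of cells and $m$ fresh subjects, whose average scores are $\bar s_c$.

1. Let $A^+$ consist of the cells of $A$ and their neighbours in $\{1,\dots,T\}$.
2. Mark $c\in A^+$ as *late* if $\bar s_c>(\bar s_0+\bar s_{T+1})/2$, and as *early* otherwise.
3. Accept $c\in A^+$ if two conditions hold for every $j\ge0$ with $2^j<2|A^+|$. Fewer than $2^j/4$ of the next $2^j$ elements of $A^+$ are early, and fewer than $2^j/4$ of the previous $2^j$ are late. Near the ends, count only the elements that exist.
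4. Return any accepted cell as $\hat\tau$, or cell 1 if there is none.

Algorithm 1 needs $O(nT^2)$ evaluations of the antiderivative of $\log|\sin|$. Algorithm 2 needs $O(mT+T\log T)$ operations. Neither estimates a covariance.

## 4 Theoretical Analysis

### 4.1 Assumptions

**Assumption 1 (Independent Subjects).** The vectors $(Y_{i0},\dots,Y_{i,T+1})$, $i\le n$, are independent and have the marginal laws described in Section 2.1. Their joint laws are otherwise arbitrary.

**Assumption 2 (Overlapping Laws).** The laws $P_i$ and $Q_i$ are mutually absolutely continuous, and $\int P_i^2/Q_i$ and $\int Q_i^2/P_i$ are at most a constant $B$.

In the Gaussian example, Assumption 2 says that $\|\Omega^{-1/2}\delta^\top x_i\|_2$ is bounded. In general, Cauchy–Schwarz gives $1\le\nu_i\int P_i^2/(P_i\wedge Q_i)\le\nu_i(1+B)$, so
$$\nu_i\ge1/(2B).\tag{4}$$

### 4.2 Non-Asymptotic Analysis

**Lemma 1 (Contraction).** *Fix $w$, and let $s_0,\dots,s_{T+1}\in[0,1]$ have any joint law with*
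$$\mathbb Es_c=a+\theta\,1\{\text{visit }c\text{ follows the change}\}+d_c,\qquad\theta\ge0.\tag{5}$$
*Write $\ell=\log\{1/w(\tau)\}$ and $\ell'=\log\{1/w'(\tau)\}$.*

*(a) If all $d_c=0$, then $\mathbb E\ell'-2\le(1-\gamma\theta)(\ell-2)+\lambda(\gamma)$.*

*(b) If all $|d_c|\le\theta/8$, then $\mathbb E\ell'-6\le(1-\gamma\theta/2)(\ell-6)+\lambda(\gamma)$.*

**Theorem 1 (Finite-Sample Validity).** *Under Assumption 1, $\mathbb E\log\{1/w_n(\tau)\}\le R_n+2$. Consequently,*
$$\mathbb P(\tau\in\widehat{\mathcal C})\ge1-\alpha\qquad\text{and}\qquad|\widehat{\mathcal C}|\le\exp\{(R_n+2)/\alpha\}.$$

With decreasing step sizes, the bound eventually loses its dependence on $T$.

**Theorem 2 (Small Jumps).** *Suppose that Assumption 1 holds.*

*(a) If every advantage is at least $\theta>0$ and $n\ge8\theta^{-1}\log\log T$, then explicit step sizes give $R_n\le32/(n\theta^2)$.*

*(b) If $P_i=N(0,1)$ and $Q_i=N(\kappa,1)$ with $0<\kappa\le1$, then*
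$$\log L^*\ge c_\alpha\min\{\log T,\ 1/(n\kappa^2)\}-C_\alpha ,$$
*where $c_\alpha,C_\alpha>0$ depend only on $\alpha$.*

In the Gaussian case $\theta\asymp\kappa$, so the order $1/(n\theta^2)$ cannot be improved.

### 4.3 Asymptotic Optimality

In this subsection $\alpha\in(0,1)$ and $B$ are fixed, while $n$, $T$ and the laws may vary.

**Theorem 3 (Exact Minimax Size).** *Suppose that Assumptions 1 and 2 hold and that*
$$\omega:=\frac{\rho_n\log T}{n\log(2n)}\to\infty .$$
*This holds in particular when $n$ is fixed and $T\to\infty$.*

*(a) The minimax size satisfies*
$$\log L^*=(1+o(1))\,\min\Big\{1,\ \frac1\alpha\prod_{i=1}^n\big(1-\mathrm{TV}(P_i,Q_i)\big)\Big\}\log T .$$
*Algorithm 1 attains it with likelihood-ratio scores and $\gamma_i=1-1/(n\omega)$.*

*(b) For every $\varepsilon\in(0,1)$, $\ \inf_{\hat\tau}\sup_{\mathcal P}\mathbb P(|\hat\tau-\tau|>T^{1-\varepsilon})\to1$.*

**Remark 1 (Shape of the Set).** When the exponent in (a) is below one, the data exclude all but a polynomially small fraction of follow-up. By (b), no interval can do this, so optimal sets must be allowed to be scattered. In the least favourable laws, each subject erases some digits of $\tau$, and a digit is lost only when all subjects erase it. This explains the product.

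**Theorem 4 (Sharp Number of Subjects).** *Suppose that Assumptions 1 and 2 hold, that $\mathrm{TV}(P_i,Q_i)\ge\theta_0$ for a constant $\theta_0>0$, and that $T\to\infty$. Fix $\varepsilon\in(0,1)$.*

*(a) If $\log(1/\rho_n)\le(1-\varepsilon)\log\log T$, then the conclusion of Theorem 3(b) holds.*

*(b) If $\log(1/\rho_n)\ge(1+\varepsilon)\log\log T$, then Algorithms 1 and 2 yield an estimator with $\sup_{\mathcal P}\mathbb P(|\hat\tau-\tau|>1)\to0$.*

*(c) If $P_i=P$ and $Q_i=Q$ are fixed laws on $\mathbb R^K$, then (b) holds for an estimator that does not know $P$ or $Q$.*

## 5 Numerical Illustration

The following values are evaluations of Theorem 3, not simulations. Take a Gaussian mean shift of half a standard deviation and $\alpha=0.05$.

For comparison, suppose that the subjects are independent only within each cell, with the change at a cell boundary. The cohort then acts as one subject with laws $P^{\otimes n}$ and $Q^{\otimes n}$. Its overlap is $2\Phi(-\sqrt n/4)$, in place of $\{2\Phi(-1/4)\}^n$.

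| Exponent of $T$ in $L^*$ | $n=10$ | $n=20$ | $n=30$ | $n=100$ |
|---|---|---|---|---|
| Independent trajectories | 1 | 0.25 | 0.027 | $<10^{-8}$ |
| Independence within each cell only | 1 | 1 | 1 | 0.25 |

Twenty independent trajectories give about the same exponent as one hundred subjects in the weaker model.

## 6 Application to High-Dimensional Time-Varying Models

We now return to (1) with unknown coefficients, several changepoints and smooth drift. Put $M=(p+1)K$, and let $0<\kappa\le1/2$ and $16\le\Delta\le T/8$, with $\Delta$ an integer.

**Assumption 3 (Drift and Jumps).**

- Subjects are independent. The $x_i\in[-1,1]^{p+1}$ are identically distributed, with $\Sigma=\mathbb Ex_ix_i^\top$.
- Outcomes lie in $[-1,1]$, and $\mathbb E\{\epsilon_i(t)\mid x_i\}=0$.
- The function $\beta$ is a step function plus a drift $\beta^{\rm dr}$. Each entry of $\Sigma\beta^{\rm dr}$ varies by at most $\kappa/100$ over any $\Delta+1$ consecutive cells.
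- The jumps lie in cells of $\{1,\dots,T\}$ that are more than $\Delta$ apart. Each jump $\delta$ satisfies $\max_{j,k}|(\Sigma\delta)_{jk}|\ge\kappa$.

Measuring a jump through $\Sigma\delta$ follows the covariance scanning of Cho et al. (2024) and requires no sparsity. We say that a procedure *recovers the structure* if every reported cell is within two cells of a true change cell, and conversely.

**Theorem 5 (Structural Recovery).** *Let*
$$n_*=\frac{\log(MT/\Delta)}{\kappa^2}+\frac{\log\log T}{\kappa}.$$
*If $n\ge C_\alpha n_*$, then a polynomial-time procedure, given $\kappa$ and $\Delta$, recovers the structure with probability at least $1-\alpha$ under every law satisfying Assumption 3. If $n\le c_0n_*$, for a universal constant $c_0>0$, then every procedure fails with probability at least $1/4$ under some such law.*

The number of visits therefore cannot substitute for the number of subjects. The costs of searching over covariates and of resolving time are additive, and they involve different powers of $\kappa$.

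**Remark 2 (Unbounded Outcomes).** Suppose that boundedness is replaced by $\mathbb P(|x_{ij}y_{ik}(t)|>z)\le2e^{-z}$. Clipping these products at $\log(200/\kappa)$ changes their means by at most $\kappa/100$, which the proof tolerates. After rescaling, the upper bound holds with $\kappa/\log(200/\kappa)$ in place of $\kappa$.

## 7 Conclusion

When within-subject dependence is unrestricted, total variation governs how uncertainty about a changepoint grows with $T$. Each independent subject removes a fraction $\mathrm{TV}(P_i,Q_i)$ of the remaining digits of the location, and conjugate reweighting achieves this rate.

The results have limits. They require a visit in every cell. The exact exponent is attained with known marginal laws, although Theorems 4(c) and 5 do not need them. The lower bounds are worst-case statements in which the dependence may vary with $\tau$. Finally, the least favourable errors in Theorem 3 can have Gaussian marginals but are not jointly Gaussian, and we do not determine the exponent for that smaller class.

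## Appendix A: Proof of Theoretical Results

In every lower bound, changes occur at the right endpoints of cells. Any additional visits in a cell can be taken to duplicate the retained one, so these bounds also apply to procedures that use all visits.

### Preliminary Result: Conjugate Functions

For a bounded real function $f$ on the circle $(-\pi,\pi]$, let
$$\mathcal Hf(u)=\mathrm{p.v.}\int_{-\pi}^{\pi} f(v)\,\tfrac12\cot\tfrac{v-u}2\,dv .$$
Then $\int\mathcal Hf=0$. If $|f|\le1/2$ and $0\le\gamma<1$, Zygmund's inequality states that
$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{\gamma\mathcal Hf}\le\sec\frac{\pi\gamma}2.\tag{6}$$
To see this, let $G$ be analytic in the unit disc, with $G(0)$ real and boundary values $-\pi f+\mathrm i\mathcal Hf$. Since $|\mathrm{Re}\,G|\le\pi/2$, we have $\mathrm{Re}\,e^{-\mathrm i\gamma G}\ge\cos(\pi\gamma/2)\,e^{\gamma\,\mathrm{Im}\,G}$. The left side has mean $\cos(\gamma G(0))\le1$ on every centred circle of radius below one. Fatou's lemma gives (6).

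### Proof of Lemma 1 (Contraction)

Let $f$ equal $s_c-\tfrac12$ on $I_c$, where $I_0=(-\pi,-\pi/2)$ and $I_{T+1}=(\pi/2,\pi)$. The operator $\mathcal H$ annihilates constants, and direct integration gives $\mathcal H1_{(v,\pi)}=\Psi(v,\cdot)$. Hence $F=\mathcal Hf$. Write $\bar F$ for the average of $F$ over $(-\pi/2,\pi/2)$.

**1. The normalizer.** The function $e^{\gamma F}-1-\gamma F$ is nonnegative. By (6), its integral over the circle is at most $2\pi\{\sec(\pi\gamma/2)-1\}$. Jensen's inequality on each $I_c$ therefore gives
$$Z\le\frac1\pi\int_{-\pi/2}^{\pi/2}e^{\gamma F}\le e^{\lambda(\gamma)}+\gamma\bar F .$$
We have $\ell'=\ell-\gamma h(\tau)+\log Z$. Since $\mathbb E\log Z\le\log\mathbb EZ$ and $e^{\lambda(\gamma)}\ge1$,
$$\mathbb E\ell'\le\ell-\gamma\,\mathbb Eh(\tau)+\gamma(\mathbb E\bar F)_++\lambda(\gamma).\tag{7}$$

**2. The signal.** Suppose that all $d_c=0$. Then $\mathbb EF=\theta\,\Psi(v,\cdot)$, where $v$ is one of the two endpoints of $I_\tau$. For $u,v\in[-\pi/2,\pi/2]$,
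$$\log\frac{\sqrt2}{|u-v|}\le\Psi(v,u)\le\log\frac{\pi}{|u-v|}.$$
Averaging the lower bound over $I_\tau$, which has length $\pi e^{-\ell}$, gives
$$\mathbb Eh(\tau)\ge\theta\{\ell+\log(\sqrt2\,e/\pi)\}\ge\theta\ell .$$
The average of the upper bound over $(-\pi/2,\pi/2)$ is largest at $v=0$, so $\mathbb E\bar F\le(1+\log2)\theta\le1.7\,\theta$. Substitution in (7) proves (a).

**3. The drift.** We may assume $\theta>0$. Let $d$ equal $d_c$ on $I_c$, and apply (6) to $\pm4d/\theta$ with exponent $1/2$. By Jensen's inequality, the average of $\mathcal Hd$ over any arc of length $\pi z$, $z\le1$, has absolute value at most $(\theta/2)\log(2\sqrt2/z)$. Thus $\mathbb Eh(\tau)\ge\theta\ell/2-0.52\,\theta$ and $\mathbb E\bar F\le2.22\,\theta$. Now (7) gives $\mathbb E\ell'\le(1-\gamma\theta/2)\ell+3\gamma\theta+\lambda(\gamma)$, which is (b). ∎

### Proof of Theorem 1 (Finite-Sample Validity)

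Let $\ell_i=\log\{1/w_i(\tau)\}$. Subject $i$ is independent of $w_{i-1}$, so Lemma 1(a) applies conditionally. The true advantage is at least $\theta_i$, and hence
$$(\mathbb E\ell_i-2)_+\le(1-\gamma_i\theta_i)(\mathbb E\ell_{i-1}-2)_++\lambda(\gamma_i).$$
By induction, $\mathbb E\ell_n\le R_n+2$. Since $\ell_n\ge0$, Markov's inequality gives coverage. The size bound holds because the weights sum to one. ∎

### Proof of Theorem 2 (Small Jumps)

**(a)** Define $\bar R_0=\log T$ and
$$\gamma_i=\min\{1/2,\ \theta\bar R_{i-1}/8\},\qquad \bar R_i=(1-\gamma_i\theta)\bar R_{i-1}+4\gamma_i^2 .$$
By (3), $R_i\le\bar R_i$.

While $\theta\bar R_{i-1}\ge4$, we have $\bar R_i\le(1-\theta/4)\bar R_{i-1}$. Such a step $i$ must satisfy $(i-1)\theta/4\le\log\log T-\log4$. There are therefore at most $4\theta^{-1}\log\log T\le n/2$ of these steps.

At every later step, $\bar R_i=\bar R_{i-1}(1-\theta^2\bar R_{i-1}/16)$, so $1/\bar R_i\ge1/\bar R_{i-1}+\theta^2/16$. Thus $\bar R_n\le32/(n\theta^2)$.

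**(b)** We use the tree-structured noise of Dwork et al. (2010) and Chan et al. (2011). Put $a=(1-\alpha)/2$ and $D=\lfloor\min\{\log_2T,\ a/(2n\kappa^2)\}\rfloor$. Since $L^*\ge1-\alpha$, we may assume $D\ge1$.

Identify cells $1,\dots,2^D$ with the leaves of a binary tree. For each subject, attach independent $N(0,1)$ variables to the non-root nodes. The error at a leaf is $D^{-1/2}$ times the sum along its path. Errors in the other cells are independent.

The leaves to the right of $\tau$ form at most $D$ disjoint subtrees. The change therefore amounts to shifting at most $D$ node variables per subject by $\kappa\sqrt D$. The Kullback–Leibler divergence from the law with unshifted nodes is at most $n\kappa^2D^2/2\le aD/4$.

Let $\tau$ be uniform on the leaves. Given a valid set $\mathcal C$, put $L=\sup_{\mathcal P}\mathbb E|\mathcal C|/a$. The event $\{\tau\in\mathcal C,\ |\mathcal C|\le L\}$ has probability at least $a$. With unshifted nodes its probability is at most $L2^{-D}$. The data-processing inequality gives
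$$a\log(2^D/L)-\log2\le aD/4 .$$
Hence $\log L\ge(\log2-\tfrac14)D-a^{-1}\log2$. ∎

### The Least Favourable Laws

Fix integers $b\ge2$ and $D\ge1$ with $b^D\le T$. Identify each cell $c\in\{1,\dots,b^D\}$ with the base-$b$ digits $(c_1,\dots,c_D)$ of $c-1$, most significant first.

**Lemma 3 (Hidden Digits).** *Suppose that Assumption 2 holds. Let $\eta\in(0,1/2]$, $\xi\in[0,1]$ and $\zeta=\eta^3/(32B)$. There are laws in $\mathcal P$, one for each $\tau\le b^D$, with the following property when $\tau$ is uniform.*

*There is an event $\mathcal A$ of probability $(1-\eta)^n\rho_n^{\xi}$. Given $\mathcal A$, there is a random set $J$ containing each position in $\{1,\dots,D\}$ independently with probability $\rho_n^{1-\xi}$. For every $D'\le D$ and every data-based list of at most $L$ strings,*
$$\mathbb P\{(\tau_1,\dots,\tau_{D'})\text{ is in the list}\mid\mathcal A,J\}\le L\,(b\zeta^n)^{-|J\cap\{1,\dots,D'\}|}.\tag{8}$$

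*Proof.* We construct the subjects independently and drop the index $i$. Set
$$a=(1-\eta)\nu^{\xi},\qquad q=\nu^{1-\xi},\qquad U=P\wedge Q .$$
Note that $aq=(1-\eta)\nu$ and $a(1-q)\le(1-\eta)(1-\nu)$.

**1. Emission laws.** Define
$$G_P=\{P-(1-\eta/2)U\}\,1\{P\le2BQ/\eta\},\qquad\widetilde P=G_P\Big/\int G_P ,$$
and define $G_Q$ and $\widetilde Q$ symmetrically. By Markov's inequality, the set $\{P>2BQ/\eta\}$ has $P$-probability at most $\eta/2$. Its $Q$-probability is at most $\eta/(2B)$, which is at most $\nu/2$ by (4). These two facts give, respectively,
$$\int G_P\ge(1-\eta/2)(1-\nu)\ge a(1-q),\qquad \int G_P\ge\eta\nu/4 .$$
Also $G_P\le2BU/\eta$. It follows that
$$a(1-q)\widetilde P\le P-(1-\eta/2)U,\qquad aq\zeta\,(\widetilde P+\widetilde Q)\le\eta U/2.\tag{9}$$
The first inequality also holds with $Q$ in place of $P$.

**2. Active subjects.** With probability $a$, declare the subject *active*. An active subject *hides* each position $j\le D$ independently with probability $q$.

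If $j$ is not hidden, put $A_j=\{\tau_j\}$. If $j$ is hidden, let $A_j$ contain $\tau_j$ and, independently with probability $\zeta$, each other digit.

For a cell $c\in\{1,\dots,b^D\}$, find the first position $j$ with $c_j\notin A_j$. Draw the $Y_c$ conditionally independently, as follows.

- If $j$ is hidden, use the density $U/\nu$.
- If $j$ is not hidden, use $\widetilde P$ when $c_j$ is smaller than the element of $A_j$, and $\widetilde Q$ when it is larger.
- If there is no such $j$, use $(1-q)\widetilde P+qU/\nu$.

**3. Correct marginals.** Let $c<\tau$, and let $j$ be the first position at which $c$ and $\tau$ differ. With probability $1-q$ this position is not hidden, and $Y_c$ is drawn from $\widetilde P$. With probability $q(1-\zeta)$ it is hidden and $c_j\notin A_j$, and $Y_c$ is drawn from $U/\nu$. The remaining case has probability $q\zeta$.

The density of $Y_c$ for an active subject is therefore at most
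$$(1-q)\widetilde P+qU/\nu+q\zeta(\widetilde P+\widetilde Q).$$
This bound also holds for $c=\tau$, by the third rule. By (9), $a$ times the bound is at most
$$P-(1-\eta/2)U+(1-\eta)U+\eta U/2=P .$$
Symmetrically, for $c>\tau$, $a$ times the active density is at most $Q$.

For an inactive subject, draw each $Y_c$ from the nonnegative remainder divided by $1-a$. For every subject, draw the cells outside $\{1,\dots,b^D\}$ independently from their required laws. All marginals are then exactly right.

**4. The posterior.** Let $\mathcal A$ be the event that all subjects are active, and let $J$ be the set of positions hidden by all subjects. They have the stated distributions.

Condition on $\mathcal A$, on which positions each subject hides, and on all the sets $A_{ij}$. The probability of these sets depends on $\tau$ only through the indicator that $\tau_j\in A_{ij}$ for all $i,j$. Given the sets, the law of the data does not involve $\tau$. Hence the posterior of $\tau$ is uniform on $\prod_jS_j$, where $S_j=\bigcap_iA_{ij}$. The list succeeds with conditional probability at most $L/\prod_{j\le D'}|S_j|$.

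Given $\mathcal A$ and $J$, the sizes $|S_j|$ are independent. For $j\in J$ we have $|S_j|-1\sim\mathrm{Bin}(b-1,\zeta^n)$, so $\mathbb E|S_j|^{-1}\le(b\zeta^n)^{-1}$. Averaging gives (8). ∎

### Proof of Theorem 3 (Exact Minimax Size)

Put $r=\rho_n\log T=\omega n\log(2n)$ and $\eta=1/(n\omega)$.

**1. Upper bound.** With $\gamma_i=1-\eta$ and $\theta_i=1-\nu_i$, inequality (4) gives $1-\gamma_i\theta_i\le\nu_i(1+2B\eta)$. By (3),
$$R_n\le re^{2B/\omega}+n\log(2n\omega)=(1+o(1))\,r .$$
Theorem 1 and the trivial bound $|\widehat{\mathcal C}|\le T$ give the upper bound in (a).

**2. Choice of digits.** Take $b=\lceil\exp(r/\sqrt\omega)\rceil$ and $D=\lfloor\log T/\log b\rfloor$. Then $\log b\sim\sqrt\omega\,n\log(2n)$, whereas $n\log(1/\zeta)=O(n\log(2n\omega))=o(\log b)$. Consequently,
$$(1-\eta)^n\to1,\qquad\rho_nD\sim\sqrt\omega\to\infty,\qquad D\log(b\zeta^n)\sim\log T.\tag{10}$$

**3. Lower bound for sets.** Fix $\alpha'\in(\alpha,1)$ and $\varepsilon\in(0,1)$. Choose $\xi$ so that $\rho_n^\xi=\max\{\alpha',\rho_n\}$. Then
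$$V:=\rho_n^{1-\xi}=\min\{1,\rho_n/\alpha'\}\ge\rho_n .$$
By (10) and Chebyshev's inequality, $|J|=(1+o_{\mathbb P}(1))VD$.

Let $\mathcal C$ be a valid set and put $L=T^{(1-\varepsilon)V}$. Apply (8) with $D'=D$ to the list that equals $\mathcal C$ when $|\mathcal C|\le L$ and is empty otherwise. Since $V\log T\to\infty$, this gives $\mathbb P(\mathcal A,\ \tau\in\mathcal C,\ |\mathcal C|\le L)\to0$. Therefore
$$\mathbb P(|\mathcal C|>L)\ge\mathbb P(\mathcal A)-\alpha-o(1)\ge\alpha'-\alpha-o(1).$$
Thus $\log L^*\ge(1-\varepsilon)V\log T-O(1)$. Letting $\varepsilon\downarrow0$ and $\alpha'\downarrow\alpha$ proves (a).

**4. Lower bound for estimators.** Take $\xi=0$, so that $\mathbb P(\mathcal A)\to1$, and let $D'=\lfloor\varepsilon D/2\rfloor$. Eventually $b^{D-D'}\ge T^{1-\varepsilon}$. The event $|\hat\tau-\tau|\le T^{1-\varepsilon}$ then confines the first $D'$ digits of $\tau$ to three strings determined by $\hat\tau$. By (10), $|J\cap\{1,\dots,D'\}|\to\infty$ in probability. By (8), the probability of this event tends to zero. ∎

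### Analysis of the Refinement Step

**Lemma 2 (Refinement).** *Let $A$ be a fixed list with $\tau\in A$ and $|A|\le L$. Suppose that $m$ independent subjects each satisfy the conditions of Lemma 1(b), with advantage at least $\theta$. Then Algorithm 2 satisfies*
$$\mathbb P(|\hat\tau-\tau|>1)\le8\,e^{-m\theta^2/32}\log_2(12L).$$

*Proof.* For $c\ne\tau$, the variable $s_{ic}-(s_{i0}+s_{i,T+1})/2$ lies in $[-1,1]$. Its mean has the sign of $c-\tau$ and absolute value at least $\theta/4$. By Hoeffding's inequality, $c$ is marked wrongly with probability at most $e^{-m\theta^2/32}$.

By Markov's inequality, each check at $\tau$ fails with at most four times this probability. There are at most $2\log_2(12L)$ checks. So $\tau$ is accepted outside an event of the stated probability.

Suppose that two accepted cells have $k\ge1$ elements of $A^+$ between them. Choose $j$ with $k\le2^j<2k$. Then fewer than $k/2$ of these elements are early and fewer than $k/2$ are late, which is impossible. If $\tau$ is accepted, every accepted cell therefore equals $\tau$ or is adjacent to it in $A^+$. Since $A^+$ contains the neighbours of $\tau$, the claim follows. ∎

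### Proof of Theorem 4 (Sharp Number of Subjects)

By (4), $n\theta_0\le\log(1/\rho_n)\le n\log(2B)$.

**(a)** Here $n=O(\log\log T)$ and $\rho_n\log T\ge(\log T)^\varepsilon$. Thus $\omega\to\infty$, and Theorem 3 applies.

**(b)** Here $n\to\infty$. Hold out $m=\lceil\sqrt n\,\rceil$ subjects. This reduces $\log(1/\rho_n)$ by $O(\sqrt n)$, a vanishing fraction, so eventually $\rho_{n-m}\log T\le1$.

Run the updates of Algorithm 1 on the other subjects with $\gamma_i=1-1/n$. As in the proof of Theorem 3, $R_{n-m}\le e^{2B}+n\log(2n)$. By Markov's inequality, the list $A=\{c:w_{n-m}(c)\ge e^{-n^2}\}$ contains $\tau$ with probability tending to one. Since $|A|\le e^{n^2}$, Lemma 2 bounds the refinement error probability by $O(n^2e^{-\sqrt n\,\theta_0^2/32})=o(1)$.

**(c)** Hold out $m$ further subjects. From each, select cell $0$ or cell $T+1$ by a fair coin. This produces an i.i.d. training sample for classifying $P$ against $Q$.

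There are classifiers on $\mathbb R^K$ whose error converges in probability to the Bayes error under every distribution (Stone, 1977). The Bayes error here is $\nu/2$, where $\nu=1-\mathrm{TV}(P,Q)$. The resulting score therefore has advantage $\hat\theta=1-\nu-o_{\mathbb P}(1)$.

With probability tending to one, $\{1-(1-1/n)\hat\theta\}^{n-2m}\log T\le1$ and $\hat\theta\ge\theta_0/2$. The argument for (b) then applies conditionally on the training sample. Its step size and list threshold depend only on $n$. ∎

### Proof of Theorem 5 (Structural Recovery)

**1. Upper bound.** Call the $M$ products $x_{ij}y_{ik}$ *channels*. We use only two of their properties. They lie in $[-1,1]$. On any $\Delta+1$ consecutive cells, their means are within $\kappa/50$ of a constant plus the step function with jumps $(\Sigma\delta)_{jk}$.

Let $\Delta'=\lfloor\Delta/2\rfloor$. Consider the windows $\{a\Delta',\dots,\min((a+2)\Delta',T+1)\}$, for integers $a\ge0$ with $a\Delta'<T$. There are $W\le4T/\Delta$ windows. Each contains at most one change cell, and each change cell is interior to some window.

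Split the subjects into four groups of size $m=\lfloor n/4\rfloor$. In each window, perform the following steps with successive groups, treating the end cells as cells $0$ and $T+1$. The guarantees in the first three steps concern windows with an interior change. For large $C_\alpha$, each step fails with probability at most $\alpha/(4W)$.

*Screening.* Choose the channel and sign with the largest average increase between the end cells. By Hoeffding's inequality, all $M$ averages are within $\kappa/8$ of their expectations. The chosen signed channel $X$ then has jump at least $\kappa-2(\kappa/8+\kappa/25)\ge\kappa/2$. The score $(1+X)/2$ satisfies (5) with $\theta\ge\kappa/4$ and $|d_c|\le\kappa/100\le\theta/8$.

*Reweighting.* Use the step sizes of Theorem 2(a), with $\kappa/8$ in place of $\theta$ and $\Delta$ in place of $T$. Lemma 1(b) and the same recursion give $\mathbb E\log\{1/w_m(\tau)\}\le6+2048/(m\kappa^2)\le7$. The cells of weight at least $e^{-28W/\alpha}$ form a list of size at most $e^{28W/\alpha}$. By Markov's inequality, it misses $\tau$ with probability at most $\alpha/(4W)$.

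*Refinement.* Apply Algorithm 2 to this list. By Lemma 2, it returns a cell $\hat\tau$ within one of $\tau$, except with probability $O(\alpha^{-1}We^{-m\kappa^2/512})$.

*Verification.* Report $\hat\tau$ if the average of $X$ increases by more than $\kappa/4$ from cell $\max(\hat\tau-2,0)$ to cell $\min(\hat\tau+2,T+1)$ of the full series. By Hoeffding's inequality, this increase is within $\kappa/8$ of its expectation. The expectation is at least $\kappa/2-\kappa/25$ if the window has an interior change and the preceding steps succeeded. In any window, it is at most $\kappa/25$ if no change cell lies within two of $\hat\tau$.

A union bound over the windows and steps proves the upper bound.

**2. Necessity of the first term.** Let the non-constant covariates be independent random signs. Consider the blocks of cells $\{a(\Delta+1)+1,\dots,(a+1)(\Delta+1)\}$, $a\ge1$, that lie in $\{1,\dots,T\}$. Since $16\le\Delta\le T/8$, they can be divided into two families of at least $T/(4\Delta)$ blocks each.

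Under a reference law, each outcome is a random sign $y_{ika}$ that is constant on block $a$. These signs are independent across $i,k,a$ and independent of the covariates. The remaining cells carry independent signs.

Under alternative $(j,k,a)$, set $\beta_{jk}=\kappa$ on block $a$ and let all other coefficient values be zero. This law satisfies Assumption 3 and has likelihood ratio $\prod_i(1+\kappa x_{ij}y_{ika})$. Distinct likelihood ratios are uncorrelated, and each has variance $(1+\kappa^2)^n-1$. The uniform mixture over either family therefore has $\chi^2$ divergence from the reference law at most
$$\frac{4\,(e^{n\kappa^2}-1)}{MT/\Delta}.$$

Suppose that $n\kappa^2\le c_1\log(MT/\Delta)$ for a small universal $c_1$. Since $MT/\Delta\ge8$, the two mixtures are then within total variation $1/2$ of each other. Recovering the structure identifies the block, and hence the family. It must therefore fail with probability at least $1/4$ under some alternative.

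**3. Necessity of the second term.** Let $n\le c_0n_*$ with $c_0\le c_1/2$, and suppose that step 2 does not apply. Then
$$c_1\kappa^{-2}\le n\le2c_0\,\kappa^{-1}\log\log T,\qquad\text{so}\qquad 2\le\kappa^{-1}\le(2c_0/c_1)\log\log T .$$
By taking $c_0$ small, we can make $T$ as large as we wish and ensure that $n\le(\log\log T)^2$.

Let one sign-valued outcome change its mean once, from $0$ to $\kappa$, with everything else independent noise. Assumption 2 holds with $B=4/3$, and
$$\rho_n=(1-\kappa/2)^n\ge e^{-n\kappa}\ge(\log T)^{-1/2}.$$
Thus $\omega\to\infty$ uniformly as $c_0\to0$. By Theorem 3(b), every procedure fails with probability at least $1/4$ once $c_0$ is small enough. ∎
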